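\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xxi}{\boldsymbol{\xi}}
\newcommand{\SwC}{\mathrm{SwC}_H^N}
\newcommand{\VH}{\mathrm{V}_H}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{A counting proof of the violation bound\\ for sampled multistage robust convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the binomial bound of Maggioni, Bertocchi, Dabbene and Tempo on the violation probability of multistage scenario problems with certificates. No result of scenario theory is assumed. After a small perturbation of finitely many constraints, the subsets with a poor solution are counted by a polynomial of low degree that is divisible by a high power of $1+u$. The bound is read off the quotient. Support constraints, fully supported problems and moment problems are not needed, and degenerate problems require no separate treatment.
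\end{abstract}

\section{Introduction}

When uncertain data are revealed over several periods, a robust plan must fix its first decision at once, while the later ones may react to what has been observed \cite{BGGN}. Such problems are usually intractable. One remedy is to restrict the later decisions to a parametric family and to sample the constraints \cite{VKR}. Another is the \emph{scenario with certificates} approach \cite{FDTZS}, in which every sample receives its own copy of the later decisions. Maggioni, Bertocchi, Dabbene and Tempo applied it to multistage problems. Their main result \cite[Theorem~4]{MBDT} bounds the tail of the violation probability by a binomial sum in which only the dimension of the first stage appears. Their proof eliminates the certificates and then invokes the theorem of Campi and Garatti \cite{CG08}, which contains the difficulty.

The proof in \cite{CG08} has four parts. A convex program in $d$ variables has at most $d$ support constraints \cite{CC05}. If there are always exactly $d$, the law of the violation probability is found by solving a moment problem. Other nondegenerate programs are compared with this case through ball-solutions. Finally, degenerate programs are reached by ``heating'' the constraints and passing to a limit. Further treatments of the nondegenerate case are in \cite{Cal10,CG18}. A concise recent one is \cite[Corollary~4.6]{Cal26a}, which assumes a unique determining subsample, pads it to size $d$ with auxiliary random marks, and applies the Hausdorff moment theorem.

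However, degeneracy is allowed in \cite{MBDT}, and it is a real obstacle. Calafiore \cite{Cal26b} shows that the binomial bound may fail if one only knows that $d$ samples always determine the solution, and proves that it holds for LP-type problems with one more term. Moreover, \cite{CG08} asks for feasible sets with nonempty interior, which the hypotheses of \cite{MBDT} do not ensure. This requirement was removed by Zhang and Yang. We know their work only from the account in \cite[Section~1.2]{Cal26b}, and so make no comparison with their proof.

In this paper, we replace this chain by one count. It rests on two facts: slack constraints do not affect the solution of a convex program, and after a generic enlargement of finitely many convex sets in $\R^d$ no point lies on more than $d$ of their boundaries. The law of large numbers and Fatou's lemma turn the count into the theorem. Helly's theorem is used only to check that larger samples remain feasible.

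Several ingredients have precedents. Enlarging the constraints is a finite, deterministic relative of the heating in \cite{CG08}. Counting in a finite population and letting its size grow is also the route of \cite{Cal26b}. Grouping sets of constraints by their solution is standard in geometric optimization \cite{Cla,GW}. Dividing by a power of $1+u$ is akin to the passage from face numbers to $h$-numbers in \cite{McM}, and sums of the form \eqref{eq:count} below occur in the upper bound theorem for convex sets of Kalai \cite{Kal} and Eckhoff \cite{Eck}. Our contribution is the degree argument of Section~\ref{sec:count}, which gives the exact binomial bound without selecting any determining subsample.

Section~\ref{sec:form} states the results for the linear and the convex case. Section~\ref{sec:count} proves the counting bound. Section~\ref{sec:example} shows by an example that the certificates of different samples must be kept separate, and Section~\ref{sec:concl} concludes. The passage from counting to probability is in the Appendix.

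\section{Problem formulation}\label{sec:form}

\subsection{Notation}

The uncertainty over $H$ stages is a random path $\xxi=(\xi^1,\dots,\xi^{H-1})$ with an arbitrary distribution, and $\xxi^{(1)},\xxi^{(2)},\dots$ are independent copies of it. The decision at stage $t$ is $x^t\in\R^{n_t}$, and $\gamma$ is a bound on the total cost. The \emph{design variables} are
\[
z=(\gamma,x^1)\in\R^d,\qquad d:=n_1+1,
\]
so that the objective is the first coordinate of $z$. The variables $x^2,\dots,x^H$ are the \emph{certificates}. We write $[M]:=\{1,\dots,M\}$ and
\[
B(N,\epsilon,d):=\sum_{k=0}^{d-1}\binom Nk\epsilon^k(1-\epsilon)^{N-k},
\]
with $\binom ab=0$ unless $0\le b\le a$. As usual, feasibility of $z$ for $\xxi$ is taken to be jointly measurable, and the solution to be a measurable function of the samples.

\subsection{Two-stage and multistage robust linear case}

The first-stage data $A,h^1,c^1$ are fixed. For $t\ge2$, the data $T^{t-1},W^t,h^t,c^t$ are functions of $\xi^1,\dots,\xi^{t-1}$. Let $K(\xxi)$ be the set of all $(\gamma,x^1)$ for which some $x^2,\dots,x^H$ satisfy
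\begin{equation}\label{eq:constraints}
\begin{aligned}
&Ax^1=h^1,\qquad x^1,\dots,x^H\ge0,\\
&T^{t-1}(\xxi)x^{t-1}+W^t(\xxi)x^t=h^t(\xxi),\qquad t=2,\dots,H,\\
&(c^1)^\top x^1+c^2(\xxi)^\top x^2+\dots+c^H(\xxi)^\top x^H\le\gamma .
\end{aligned}
\end{equation}
We use only two properties of $K(\xxi)$. It is \emph{convex}, being a projection of a convex set. It is also \emph{upward closed}: its points stay in it when $\gamma$ increases.

The sampled program \cite[(8)]{MBDT} minimizes $\gamma$ subject to \eqref{eq:constraints} for $\xxi^{(1)},\dots,\xxi^{(N)}$, with certificates $x_i^2,\dots,x_i^H$ for the $i$th sample. In the design variables it reads
\[
\SwC:\qquad \min\ \gamma\quad\text{s.t.}\quad (\gamma,x^1)\in K(\xxi^{(1)})\cap\dots\cap K(\xxi^{(N)}).
\]
The \emph{violation probability} of $z$ is the probability that a new path admits no certificates,
\[
\VH(z):=\Pr\{z\notin K(\xxi)\}.
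\]

\begin{theorem}[multistage robust linear case]\label{thm:main}
Fix $N\ge1$, and suppose that almost surely $\SwC$ has exactly one minimizer $\hat z=(\hat\gamma,\hat x^1)$. Then, for every $\epsilon\in(0,1)$,
\[
\Pr\{\VH(\hat z)>\epsilon\}\le B(N,\epsilon,n_1+1).
\]
\end{theorem}

This is \cite[Theorem~4]{MBDT}, where the first-stage dimension is written $n_0$. The case $H=2$ is \cite[Theorem~2]{MBDT}. The hypothesis concerns only the given $N$, and the certificates need not be unique. The theorem is deduced from Proposition~\ref{prop:count} in the Appendix.

\begin{remark}[Separate certificates]\label{rem:separate}
The certificates of different samples are separate variables, as in the displayed program \cite[(8)]{MBDT} and in the proof given there. Remark~1 of \cite{MBDT} also proposes to identify $x_i^t$ and $x_j^t$ when samples $i$ and $j$ agree up to period $t-1$. If $H=2$, or if $\xi^1$ has no atoms, this almost surely leaves the feasible design variables unchanged, so Theorem~\ref{thm:main} covers that variant too. In general the bound is false for the variant, as Section~\ref{sec:example} shows.
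\end{remark}

\subsection{Extension to the multistage robust convex case}

Let $f$ and $g$ be convex in $(x^1,\dots,x^H)$ for every $\xxi$. Define $K(\xxi)$, $\SwC$ and $\VH$ as above, with \eqref{eq:constraints} replaced by
\begin{equation}\label{eq:convex}
f(x^1,\dots,x^H,\xxi)\le\gamma,\qquad g(x^1,\dots,x^H,\xxi)\le0,\qquad x^1,\dots,x^H\ge0 .
\end{equation}
We then recover \cite[Corollary~1]{MBDT}.

\begin{corollary}[multistage robust convex case]
Theorem~\ref{thm:main} holds for the constraints \eqref{eq:convex}.
\end{corollary}

\begin{proof}
The sets $K(\xxi)$ are again convex and upward closed, and the proof of Theorem~\ref{thm:main} uses nothing else. In particular, they need not be closed subsets of $\R^d$.
\end{proof}

\section{An upper bound for finite families of constraints}\label{sec:count}

In this section there is no randomness. We fix $M$ constraints and count the subsets whose solution satisfies few of them.

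\begin{proposition}[counting bound]\label{prop:count}
Let $K_1,\dots,K_M\subseteq\R^d$ be convex sets with a common point, and let $m\in[M]$. Call $S\subseteq[M]$ \emph{bad} if the first coordinate has a unique minimizer $z_S$ on $\bigcap_{i\in S}K_i$, and $z_S\in K_i$ for fewer than $m$ indices $i\in[M]$. Then the number of bad sets of size $N$ is at most
\begin{equation}\label{eq:count}
\sum_{k=0}^{d-1}\binom{M-m}{k}\binom{m}{N-k}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Perturbation.} Let $P$ be the finite set consisting of one common point of the $K_i$ and the points $z_S$ for bad $S$. Put $D:=\conv P$ and $C_i:=\conv(P\cap K_i)\subseteq K_i$. Given radii $r\in(0,\infty)^M$ and any $S\subseteq[M]$, let $y_S$ be the lexicographically smallest point of the nonempty compact convex set
\[
\{y\in D:\ \dist(y,C_i)\le r_i\ \text{ for all } i\in S\}.
\]
Call $i\in[M]$ \emph{active} at $y$ if $\dist(y,C_i)=r_i$, and \emph{slack} if $\dist(y,C_i)<r_i$. Let $L(y)$ be the set of slack indices. We fix $r$ so that
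\begin{itemize}
\item[(a)] at most $d$ indices are active at any point of $D$;
\item[(b)] $|L(y_S)|<m$ for every bad $S$.
\end{itemize}

Almost every $r$ satisfies (a). Indeed, for each set $I$ of $d+1$ indices, the map $y\mapsto(\dist(y,C_i))_{i\in I}$ is Lipschitz, so it sends $D$ to a null subset of $\R^{d+1}$. (Cover $D$ by $O(\rho^{-d})$ cubes of side $\rho\to0$; the image of each has volume $O(\rho^{d+1})$.)

Every sufficiently small $r$ satisfies (b). Indeed, if $S$ is bad, then $z_S$ is feasible in the problem defining $y_S$. Hence, as $r\to0$, each limit point of $y_S$ lies in $\bigcap_{i\in S}C_i$ and has first coordinate at most that of $z_S$. Uniqueness and compactness give $y_S\to z_S$. If $z_S\notin K_i$, then $\dist(z_S,C_i)>0$, so $i$ is not slack at $y_S$ for small $r$.

\medskip
\emph{Counting.} Slack constraints do not matter: for $y\in D$ and $S\subseteq[M]$,
\begin{equation}\label{eq:slack}
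y_S=y\quad\Longleftrightarrow\quad y_{S\setminus L(y)}=y .
\end{equation}
Adding constraints that $y$ satisfies keeps it optimal. Conversely, if $y$ is feasible for $S$ and a lexicographically smaller $y'$ is feasible for $S\setminus L(y)$, then a short step from $y$ towards $y'$ gives a smaller point feasible for $S$.

By \eqref{eq:slack}, for an indeterminate $u$,
\[
\sum_{S:\ y_S=y}u^{|S|}=(1+u)^{|L(y)|}\sum_{\substack{S:\ y_S=y\\ S\cap L(y)=\emptyset}}u^{|S|}.
\]
Summing over the finitely many solutions $y$ with $|L(y)|\ge m$ gives $(1+u)^mG(u)$, where the polynomial $G$ has nonnegative coefficients. All subsets of $[M]$ together contribute $(1+u)^M$, so
\begin{equation}\label{eq:key}
\sum_{S:\ |L(y_S)|<m}u^{|S|}=(1+u)^m\left[(1+u)^{M-m}-G(u)\right].
\end{equation}
Each element of $S$ is slack or active at $y_S$. By (a), the left side of \eqref{eq:key} therefore has degree at most $m-1+d$, and so the bracket has degree at most $d-1$. The coefficient of $u^k$ in the bracket is at most $\binom{M-m}{k}$. Hence the coefficient of $u^N$ in \eqref{eq:key} is at most \eqref{eq:count}. By (b), every bad set is counted on the left.
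\end{proof}

\section{An example with shared certificates}\label{sec:example}

This section justifies the last assertion of Remark~\ref{rem:separate} and is not used in the proof. Take $H=3$, $n_1=1$ and $N=2$. Let $\xi^1$ be constant and $\xi^2$ uniform on $\{1,2,3\}$. With nonnegative variables $x^1$, $x^2=(\lambda_1,\lambda_2,\lambda_3)$ and $x^3$, consider the following instance of \eqref{eq:constraints}, in which $A=0$ and $h^1=0$:
\[
\sum_{k=1}^3\lambda_k=1,\qquad \sum_{k=1}^3k\lambda_k=x^1,\qquad \lambda_{\xi^2}+x^3=0,\qquad \sum_{k=1}^3k^2\lambda_k\le\gamma .
\]
The two samples agree in the first period. If they are made to share $x^2$, the unique optimal solution has $\lambda_j=1$, where $j$ is the smallest value of $\xi^2$ not observed. Thus $(\hat\gamma,\hat x^1)=(j^2,j)$.

Any certificate for this pair satisfies $\sum_k(k-j)^2\lambda_k=\sum_kk^2\lambda_k-j^2\le0$, which forces $\lambda_j=1$. So a certificate exists exactly when $\xi^2\ne j$, and the violation probability is always $1/3$. It exceeds $\epsilon=1/4$ with probability one, whereas $B(2,1/4,2)=15/16$.

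\section{Conclusions}\label{sec:concl}

The violation bound of \cite{MBDT} has been derived from the identity \eqref{eq:key}, in the two-stage, multistage and convex cases at once. The dimension enters the count only through the degree of that polynomial, which explains why the number of stages and the size of the certificates play no role. No assumption of nondegeneracy, closedness or nonempty interior has been made.

\appendix
\section{Proof of Theorem \ref{thm:main}}

If $N<d$, then $B(N,\epsilon,d)=1$, so assume $N\ge d$. Put $K_i:=K(\xxi^{(i)})$ for all $i\ge1$. Let $M\ge N$ and $m:=\lceil(1-\epsilon)M\rceil$.

Helly's theorem states that a finite family of at least $n+1$ convex sets in $\R^n$ has a common point if every $n+1$ of them do. Almost surely any $N\ge n_1+1$ of $K_1,\dots,K_M$ meet, so their projections on the $x^1$-space $\R^{n_1}$ have a common point. Taking $\gamma$ large gives a common point of $K_1,\dots,K_M$. Thus Proposition~\ref{prop:count} applies.

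Let $E_M$ be the event that $[N]$ is bad, that is, that $\hat z\in K_i$ for fewer than $m$ indices $i\in[M]$. Since the samples are independent and identically distributed, all subsets of size $N$ are bad with the same probability. Taking expectations in Proposition~\ref{prop:count},
\[
\Pr(E_M)\le\binom MN^{-1}\sum_{k=0}^{d-1}\binom{M-m}{k}\binom{m}{N-k}\ \longrightarrow\ B(N,\epsilon,d)\qquad(M\to\infty),
\]
because $m/M\to1-\epsilon$.

Given the first $N$ samples, the strong law of large numbers shows that the fraction of indices $i\in[M]$ with $\hat z\in K_i$ tends to $1-\VH(\hat z)$. Hence, almost surely on the event $\{\VH(\hat z)>\epsilon\}$, the event $E_M$ occurs for all large $M$. By Fatou's lemma,
\[
\Pr\{\VH(\hat z)>\epsilon\}\le\liminf_{M\to\infty}\Pr(E_M)\le B(N,\epsilon,n_1+1).\tag*{$\square$}
\]

\begin{thebibliography}{99}

\bibitem{BGGN} Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A.: Adjustable robust solutions of uncertain linear programs. Math. Program. \textbf{99}, 351--376 (2004)

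\bibitem{Cal10} Calafiore, G.C.: Random convex programs. SIAM J. Optim. \textbf{20}, 3427--3464 (2010)

\bibitem{Cal26a} Calafiore, G.C.: Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355 (2026)

\bibitem{Cal26b} Calafiore, G.C.: Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351 (2026)

\bibitem{CC05} Calafiore, G.C., Campi, M.C.: Uncertain convex programs: randomized solutions and confidence levels. Math. Program. \textbf{102}, 25--46 (2005)

\bibitem{CG08} Campi, M.C., Garatti, S.: The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim. \textbf{19}, 1211--1230 (2008)

\bibitem{CG18} Campi, M.C., Garatti, S.: Wait-and-judge scenario optimization. Math. Program. \textbf{167}, 155--189 (2018)

\bibitem{Cla} Clarkson, K.L.: A bound on local minima of arrangements that generalizes the upper bound theorem. Discrete Comput. Geom. \textbf{10}, 427--433 (1993)

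\bibitem{Eck} Eckhoff, J.: An upper-bound theorem for families of convex sets. Geom. Dedicata \textbf{19}, 217--227 (1985)

\bibitem{FDTZS} Formentin, S., Dabbene, F., Tempo, R., Zaccarian, L., Savaresi, S.M.: Robust linear static anti-windup with probabilistic certificates. IEEE Trans. Automat. Control \textbf{62}, 1575--1589 (2017)

\bibitem{GW} G\"artner, B., Welzl, E.: A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput. Geom. \textbf{25}, 569--590 (2001)

\bibitem{Kal} Kalai, G.: Intersection patterns of convex sets. Israel J. Math. \textbf{48}, 161--174 (1984)

\bibitem{MBDT} Maggioni, F., Bertocchi, M., Dabbene, F., Tempo, R.: Sampling methods for multistage robust convex optimization problems. arXiv:1611.00980 (2016)

\bibitem{McM} McMullen, P.: The maximum numbers of faces of a convex polytope. Mathematika \textbf{17}, 179--184 (1970)

\bibitem{VKR} Vayanos, P., Kuhn, D., Rustem, B.: A constraint sampling approach for multi-stage robust optimization. Automatica \textbf{48}, 459--471 (2012)

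\end{thebibliography}

\end{document}
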